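# FINITELY MANY MULTIPLIERS DECIDE STABLE PROJECTIBILITY IN GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Peterson showed that, for closed convex data satisfying a relative interior condition, the ordinary dual of a generalized geometric program is a projection of its geometric dual. We replace both hypotheses by a criterion that is necessary and sufficient for this property to hold under all linear tilts of the objective. We assume only that the spaces are finite-dimensional, that the Lagrangian has a nonempty domain, and that each given function has an affine minorant. With $m$ constraints, the property then holds at every multiplier if and only if it holds at $m+2$ fixed multipliers; $m+1$ suffice for convex problems. The same is true with attainment, and neither number can be lowered when $m\ge2$.

Keywords: Geometric programming, Lagrangian duality, projectibility, stable duality, cancellation laws.

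CONTENTS

1. Introduction
2. The primal problem
3. The two dual problems
4. The defect of a multiplier
5. A reformulation by minorants
6. Weighted sums of convex sets
7. The criterion
8. The converse results
9. Some consequences

References

**1. Introduction.** Peterson [12, Proposition I] proved that the ordinary dual of Falk [7] is obtained from the geometric dual of [11] by an attained suboptimization. He assumed closed convex data and a common relative interior point. His result amounts to one Fenchel duality theorem for each multiplier $\lambda\ge0$.

McLinden [10] studied Peterson's model by perturbation methods, allowing nonclosed functions and exploiting polyhedrality. Boţ, Grad and Wanka [3] related geometric duality to Fenchel–Lagrange duality, and Boţ, Kassay and Wanka [4] compared the Lagrange and Fenchel–Lagrange duals for nearly convex data. Scott [15] removes the qualification from Fenchel duality by modifying the dual problem.

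The sharpest conditions we know for the unmodified dual concern a single sum of closed convex functions. Duality with attainment holds under all linear tilts exactly when the sum of the epigraphs of the conjugates is closed (Burachik and Jeyakumar [6], Boţ and Wanka [5]). Borwein, Burachik and Yao [1, Theorem 3.2] give the corresponding equivalences without attainment. In Peterson's setting these results require convexity, and they give a separate condition for each of a continuum of multipliers.

We show that finitely many multipliers suffice and that convexity is not needed. The only assumption is the nondegeneracy condition (N) of section 2.

- The largest gap over all tilts obeys a comparison inequality between multipliers with the same support (Proposition I).
- Peterson's conclusions hold for all tilts if and only if they hold for all tilts at $0$, at the unit vectors, and at $(1,\dots,1)$. The last test is unnecessary for convex problems (Proposition II).
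- We determine all largest-gap functions of convex problems, and all possible sets of gap-free multipliers, with or without convexity (Propositions III and IV).

For the untilted problem alone our criterion is sufficient, but not claimed to be necessary. Section 8 shows that no fixed finite set of multipliers can decide that case.

The proofs use the convexity theory of Rockafellar [14]. They also borrow two ideas: cancellation in Minkowski sums, due to Rådström [13] and extended to unbounded closed sets in [8], and descent through faces, as in Borwein and Wolkowicz [2]. The sets to be cancelled here are in general neither bounded nor closed.

**2. The primal problem.** Let $I=\{1,\dots,m\}$ with $m\ge1$, and let $J$ be a finite index set disjoint from $\{0\}\cup I$. For $k\in\{0\}\cup I\cup J$, let $g_k$ be a real function on a nonempty subset $C_k$ of the Euclidean space $E_{n_k}$. Its conjugate is
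$$h_k(y^k)=\sup_{x^k\in C_k}\,[\langle y^k,x^k\rangle-g_k(x^k)],$$
and $D_k$ is the set where $h_k$ is finite. The blocks $x^k$ form a vector $x$, which is restricted to a nonempty cone $X$. Put $Y=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in X\}$.

For $j\in J$ put
$$g_j^+(x^j,\kappa_j)=\begin{cases}\kappa_jg_j(x^j/\kappa_j)&\text{if }\kappa_j>0\text{ and }x^j\in\kappa_jC_j,\\ \sup_{d\in D_j}\langle x^j,d\rangle&\text{if }\kappa_j=0\text{ and this supremum is finite,}\end{cases}$$
and let $C_j^+$ be the set of pairs covered by these two cases. Write $z=(x,\kappa)$, and define
$$S=\{z\mid x\in X;\ x^k\in C_k,\ k\in\{0\}\cup I;\ (x^j,\kappa_j)\in C_j^+,\ j\in J\},$$
$$f_0(z)=g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j),\qquad f_i(z)=g_i(x^i)\quad(i\in I).$$

PROBLEM A. *Minimize $f_0(z)$ over $z\in S$, subject to $f_i(z)\le0$ for $i\in I$.*

Throughout the paper we assume:

(N) *The set $S$ and all the sets $D_k$ are nonempty.*

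Problem A is called *convex* if $S$ is convex and $f_0,\dots,f_m$ are convex on $S$. The hypotheses of Peterson's theorem are:

(i) all the $g_k$ and the cone $X$ are closed and convex;

(ii) some $z$ satisfies $x\in\operatorname{ri}X$, $x^k\in\operatorname{ri}C_k$ for $k\in\{0\}\cup I$, and $(x^j,\kappa_j)\in\operatorname{ri}C_j^+$ for $j\in J$.

Hypothesis (i) makes A convex, and (i) and (ii) together imply (N).

**3. The two dual problems.** A *tilt* is a vector $c=(v,\beta)$ that changes the objective to
$$f_0(z)-\langle c,z\rangle=f_0(z)-\langle v,x\rangle-\langle\beta,\kappa\rangle .$$
The problems treated in [12] are those with $c=0$. The ordinary dual is the following.

PROBLEM B$_o(c)$. *Maximize, over $\lambda\ge0$,*
$$H_o(\lambda;c)=\inf_{z\in S}\Big[f_0(z)+\sum_I\lambda_if_i(z)-\langle c,z\rangle\Big].$$

Let $h_i^+(y^i,\lambda_i)$ equal $\lambda_ih_i(y^i/\lambda_i)$ if $\lambda_i>0$, and $\sup_{x^i\in C_i}\langle y^i,x^i\rangle$ if $\lambda_i=0$. The geometric dual is the following.

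PROBLEM B$(c)$. *Minimize $H(y,\lambda)=h_0(y^0)+\sum_Ih_i^+(y^i,\lambda_i)$ over $\lambda\ge0$ and all $y$ such that*
$$y\in v+Y,\qquad h_j(y^j)+\beta_j\le0\quad(j\in J).\tag{1}$$

Suboptimizing over $y$ gives
$$\psi(\lambda;c)=\inf\{H(y,\lambda)\mid y\text{ satisfies (1)}\}.$$
We always have $\psi(\lambda;c)\ge-H_o(\lambda;c)>-\infty$; see section 5.

**4. The defect of a multiplier.** Peterson calls A *projectible* if $\psi(\lambda;0)=-H_o(\lambda;0)$ for all $\lambda\ge0$, the value $+\infty$ included. His theorem states that (i) and (ii) imply projectibility, and that $\psi(\lambda;0)$ is attained whenever it is finite. Neither hypothesis is affected by a tilt, which suggests the following notions.

DEFINITION. The *defect* of $\lambda\ge0$ is
$$\Gamma(\lambda)=\sup\{\psi(\lambda;c)+H_o(\lambda;c)\mid H_o(\lambda;c)\text{ is finite}\}\in[0,+\infty].$$
The multiplier $\lambda$ is *tight* if $\Gamma(\lambda)=0$. It is *exact* if, in addition, $\psi(\lambda;c)$ is attained for every $c$ at which it is finite. Problem A is *stably projectible* if every $\lambda\ge0$ is tight, and *stably projectible with attainment* if every $\lambda\ge0$ is exact.

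Taking $c=0$ in the last property gives both of Peterson's conclusions.

The *support* of a nonnegative vector is the set of indices of its positive coordinates. We write $e_1,\dots,e_m$ for the unit vectors, $e_K=\sum_{i\in K}e_i$, and $e=e_I$.

**5. A reformulation by minorants.** A *minorant* of a function will mean an affine function of $z$ that lies below it on its domain. A function of one block is regarded as a function of $z$. Affine functions form a finite-dimensional vector space, in which real numbers are identified with constant functions. We write $\nabla a$ for the slope of $a$.

For $i\in I$, let $Q_i$ be the set of minorants of $g_i$. Let $Q_0$ be the Minkowski sum of the sets of minorants of the following functions: $g_0$, each $g_j^+$, the zero function on $X$, and the zero function on each $C_i$, $i\in I$.

By (N), each of $Q_0,\dots,Q_m$ is nonempty. Each $Q_k$ is convex and is closed under subtraction of nonnegative constants, and its members lie below $f_k$ on $S$.

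For $w=(w_0,\dots,w_m)\ge0$ put
$$M(w)=\sum_{k=0}^mw_kQ_k,\qquad P(w)=\Big\{a\text{ affine}\ \Big|\ a\le\sum_{k=0}^mw_kf_k\text{ on }S\Big\}.$$
The set $P(w)$ is closed, and
$$M(w)\subseteq P(w),\qquad M(w)+M(\nu)=M(w+\nu),\qquad P(w)+M(\nu)\subseteq P(w+\nu).\tag{2}$$

The first lemma identifies these sets with the two dual problems. Its conjugate calculations are those of [12, section 6].

Lemma A. *Let $a=\langle c,\cdot\rangle-r$. Then $a\in P(1,\lambda)$ if and only if $r\ge-H_o(\lambda;c)$. Moreover, $a\in M(1,\lambda)$ if and only if $r\ge H(y,\lambda)$ for some $y$ satisfying (1).*

Proof. The first assertion restates the definition of $H_o$.

The minorants of $\lambda_ig_i$ on $C_i$ are exactly the sums of a member of $\lambda_iQ_i$ and a minorant of the zero function on $C_i$. Hence $M(1,\lambda)$ is the sum of the following sets of minorants.

- For the zero function on $X$: the functions $\langle v-y,x\rangle-r$ with $y-v\in Y$ and $r\ge0$.
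- For $g_0$: the functions $\langle y^0,x^0\rangle-r$ with $r\ge h_0(y^0)$.
- For $\lambda_ig_i$: the functions $\langle y^i,x^i\rangle-r$ with $r\ge h_i^+(y^i,\lambda_i)$.
- For $g_j^+$: the functions $\langle y^j,x^j\rangle+\beta_j\kappa_j-r$ with $h_j(y^j)+\beta_j\le0$ and $r\ge0$.

To check the last item, consider the supremum over $x^j$ of $\langle y^j,x^j\rangle+\beta_j\kappa_j-g_j^+$. It equals $\kappa_j(h_j(y^j)+\beta_j)$ when $\kappa_j>0$, and it is zero when $\kappa_j=0$ and $y^j\in D_j$. Adding the listed functions proves the second assertion. q.e.d.

In particular, $\psi(\lambda;c)\ge-H_o(\lambda;c)$, and $H_o(\lambda;c)$ is finite for some $c$. Call $w\ge0$ a *weight* if $w_0>0$, and put
$$\gamma(w)=\inf\{\varepsilon\ge0\mid P(w)-\varepsilon\subseteq M(w)\},$$
where $\inf\emptyset=+\infty$. This function is positively homogeneous, and the defining inclusion holds for every $\varepsilon>\gamma(w)$. By Lemma A,
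$$\Gamma(\lambda)=\gamma(1,\lambda),\qquad\lambda\text{ is exact}\iff P(1,\lambda)=M(1,\lambda).\tag{3}$$

**6. Weighted sums of convex sets.** We use two standard facts. The first is a special case of [14, Theorem 11.3], and the second follows from [14, Theorem 16.4].

(F1) If a point $p$ lies outside a nonempty convex set $M$, then there is a linear functional $u$, not constant on $M\cup\{p\}$, with $u(p)\ge\sup u(M)$.

(F2) Let $\phi_1,\dots,\phi_r$ be real convex functions on the same nonempty convex set $Z$. If $a$ is affine and $a\le\sum\phi_t$ on $Z$, then $a=\sum a_t$ with $a_t$ affine and $a_t\le\phi_t$ on $Z$.

In this section the $Q_k$ are finitely many arbitrary nonempty convex sets in a finite-dimensional space. We write $M(w)=\sum w_kQ_k$ and $\sigma_k(u)=\sup u(Q_k)$. When $\sigma_k(u)$ is finite, we put $Q_k^u=\{q\in Q_k\mid u(q)=\sigma_k(u)\}$. The notation $w>0$ means that every coordinate is positive.

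The next lemma shows that equality of two nested sums does not depend on the coefficients.

Lemma B. *Let $R_k\supseteq Q_k$ be convex. If $\sum w'_kQ_k=\sum w'_kR_k$ for one $w'>0$, then $\sum w_kQ_k=\sum w_kR_k$ for every $w>0$.*

Proof. We use induction on $\sum\dim R_k$; the case of sum zero is trivial. Suppose that $p=\sum w_kb_k$, with $b_k\in R_k$, lies outside $M(w)$. Choose $u$ by (F1). Then every $\sigma_k(u)$ is finite, and $u$ is nonconstant on some $R_k$.

The hypothesis gives $\sum w'_k\sup u(R_k)=\sum w'_k\sigma_k(u)$. Since $R_k\supseteq Q_k$, it follows that $\sup u(R_k)=\sigma_k(u)$ for each $k$. As $u(p)\ge\sum w_k\sigma_k(u)$, each $b_k$ belongs to
$$R_k^u=\{b\in R_k\mid u(b)=\sigma_k(u)\}.$$

Any point of $\sum w'_kR_k^u$ can be written as $\sum w'_kq_k$ with $q_k\in Q_k$, and its value under $u$ forces $q_k\in Q_k^u$. Thus the $Q_k^u$ are nonempty, and $\sum w'_kQ_k^u=\sum w'_kR_k^u$. The sum of the dimensions has decreased. The induction hypothesis therefore gives $p\in\sum w_kQ_k^u\subseteq M(w)$, a contradiction. q.e.d.

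The closures of all the positive combinations can be described simultaneously.

Lemma C. *There are convex sets $R_k\supseteq Q_k$ such that $\operatorname{cl}M(w)=\sum w_kR_k$ for every $w>0$.*

Proof. Let $Z$ be the convex cone of all $u$ at which every $\sigma_k$ is finite, and put
$$R_k=\{b\mid u(b)\le\sigma_k(u)\text{ for all }u\in Z\}.$$
By separation, $p\in\operatorname{cl}M(w)$ if and only if
$$u(p)\le\sum w_k\sigma_k(u)\quad\text{for all }u\in Z.\tag{4}$$
Every point of $\sum w_kR_k$ satisfies (4).

Conversely, suppose that (4) holds, and apply (F2) to these functions of $u$. We obtain $p=\sum w_kb_k$ and constants $\eta_k$ such that $u(b_k)+\eta_k\le\sigma_k(u)$ on $Z$. Replacing $u$ by $\tau u$ and letting $\tau\to\infty$ shows that $b_k\in R_k$. q.e.d.

The third lemma is the cancellation law that we need.

Lemma D. *Let the $Q_k$ be sets of affine functions, each closed under subtraction of nonnegative constants. Suppose that $w>0$, $\nu\ge0$, and*
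$$p+M(\nu)\subseteq M(w+\nu).\tag{5}$$
*Then $p\in\operatorname{cl}M(w)$. If moreover $\nabla p\in\nabla M(w)$, then $p-\eta\in M(w)$ for every constant $\eta>0$.*

Proof. If every $\sigma_k(u)$ is finite, then (5) gives
$$u(p)+\sum\nu_k\sigma_k(u)\le\sum(w_k+\nu_k)\sigma_k(u).$$
Hence (4) holds, and $p\in\operatorname{cl}M(w)$.

For the second assertion we use induction on $\sum\dim Q_k$. Choose $q=\sum w_kq_k$, with $q_k\in Q_k$, such that $p-q$ is constant. Suppose that $p-\eta\notin M(w)$, and separate this point from $M(w)$ by a functional $u$ as in (F1).

Since $u$ is bounded above on $M(w)$, its value $u(1)$ at the constant function $1$ is nonnegative. By the first assertion,
$$u(p)\le\sup u(M(w))\le u(p)-\eta\,u(1).$$
Therefore $u(1)=0$ and $u(q)=u(p)=\sum w_k\sigma_k(u)$.

It follows that $q_k\in Q_k^u$ for each $k$, and that each $Q_k^u$ is closed under subtraction of nonnegative constants. Comparing values of $u$ in (5) gives
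$$p+\sum\nu_kQ_k^u\subseteq\sum(w_k+\nu_k)Q_k^u .$$
Since $u(p-\eta)=u(q)$, the functional $u$ is nonconstant on $M(w)$, and hence on some $Q_k$. So the sum of the dimensions has decreased. The induction hypothesis gives $p-\eta\in\sum w_kQ_k^u\subseteq M(w)$, a contradiction. q.e.d.

**7. The criterion.** We return to the sets $Q_k$ of section 5, and first compare multipliers with the same support.

PROPOSITION I. *Assume (N), and let $\lambda,\mu\ge0$ have the same support $K$. Then*
$$\Gamma(\lambda)\le\max\big(\{1\}\cup\{\lambda_i/\mu_i\mid i\in K\}\big)\,\Gamma(\mu).\tag{6}$$
*Moreover, $\lambda$ is tight if and only if $\mu$ is tight, and $\lambda$ is exact if and only if $\mu$ is exact.*

Proof. Let $w$ and $w'$ be weights with the same support. Discard the indices outside that support, and take the sets $R_k$ from Lemma C. We first prove that
$$w\le w'\implies\gamma(w)\le\gamma(w').\tag{7}$$

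Assume that $\gamma(w')$ is finite, and let $\varepsilon>\gamma(w')$. Since $P(w')$ is closed,
$$\sum w'_kR_k=\operatorname{cl}M(w')\subseteq P(w')\subseteq M(w')+\varepsilon .$$
Taking slopes gives $\sum w'_k\nabla R_k=\sum w'_k\nabla Q_k$. By Lemma B the same equality holds with $w$ in place of $w'$. That is,
$$\nabla\operatorname{cl}M(w)=\nabla M(w).\tag{8}$$

Now let $a\in P(w)$, and put $p=a-\varepsilon$ and $\nu=w'-w$. By (2),
$$p+M(\nu)\subseteq P(w')-\varepsilon\subseteq M(w').$$
The first part of Lemma D gives $p\in\operatorname{cl}M(w)$, so $\nabla p\in\nabla M(w)$ by (8). The second part then gives $a-\varepsilon-\eta\in M(w)$ for every $\eta>0$. Hence $\gamma(w)\le\varepsilon$, which proves (7).

If $\tau$ denotes the maximum in (6), then $(1,\lambda)\le\tau(1,\mu)$. So (6) follows from (3), (7) and homogeneity. The assertion about tightness follows by symmetry.

Finally, let $w=(1,\lambda)$ and $w'=(1,\mu)$, and suppose that $P(w')=M(w')$. Then $M(w')$ is closed, which means that $\sum w'_kQ_k=\sum w'_kR_k$. Lemmas B and C show that $M(w)$ is closed. Since $\gamma(w)=0$, we have $P(w)\subseteq\operatorname{cl}M(w)=M(w)$, so $\lambda$ is exact. q.e.d.

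The following lemma passes between different supports.

Lemma E. *Let $w^1,\dots,w^r,w'$ be weights with $w=\sum w^t\le w'$. Then*
$$\gamma(w)\le\gamma(w')+\sum\gamma(w^t).$$
*If $P=M$ at $w'$ and at every $w^t$, then $P(w)=M(w)$. If A is convex, both assertions hold with all reference to $w'$ deleted.*

Proof. Suppose that $P(w^t)-\varepsilon_t\subseteq M(w^t)$ and $P(w')-\varepsilon'\subseteq M(w')$, where $\varepsilon_t,\varepsilon'\ge0$. It suffices to prove that
$$P(w)-\varepsilon'-\sum\varepsilon_t\subseteq M(w).$$

Let $Z$ be the convex hull of $S$, and put $\bar f_k=\sup_{q\in Q_k}q$. The function $\bar f_k$ is convex, never equals $-\infty$, and is at most $f_k$ on $S$. Hence it is finite on $Z$.

For $a\in P(w)$, relations (2) give $a-\varepsilon'+M(w'-w)\subseteq M(w')$. Evaluate at a point of $Z$, take suprema, and subtract the finite quantity $\sum(w'_k-w_k)\bar f_k$. The result is
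$$a-\varepsilon'\le\sum_kw_k\bar f_k=\sum_t\sum_kw_k^t\bar f_k\quad\text{on }Z.$$
By (F2), $a-\varepsilon'=\sum a_t$ with $a_t\in P(w^t)$. Therefore
$$a-\varepsilon'-\sum\varepsilon_t\in\sum M(w^t)=M(w).$$

If A is convex, apply (F2) directly to the functions $\sum_kw_k^tf_k$ on $S$, with $\varepsilon'=0$. q.e.d.

We can now state the main result.

PROPOSITION II. *Assume (N). Then:*

(I) *A is stably projectible if and only if $0,e_1,\dots,e_m,e$ are tight;*

(II) *A is stably projectible with attainment if and only if $0,e_1,\dots,e_m,e$ are exact;*

(III) *for every $\lambda\ge0$, with $s=\sum_I\lambda_i$ and with the convention $0\cdot\infty=0$,*
$$\Gamma(\lambda)\le\max\{1-s,0\}\,\Gamma(0)+\sum_I\lambda_i\Gamma(e_i)+\max\{1,s\}\,\Gamma(e).$$

*If A is convex, then $\Gamma$ is convex, the multiplier $e$ can be omitted from (I) and (II), and the last term can be omitted from (III).*

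Proof. Put $\tau=\max\{1,s\}$ and $w=(\tau,\lambda)$. Then
$$w=\max\{1-s,0\}\,(1,0)+\sum_I\lambda_i(1,e_i)\le\tau(1,e).$$
Apply Lemma E to the nonzero terms of this sum, with $w'=\tau(1,e)$. It bounds $\gamma(w)$ by the right-hand side of (III). The weights $(1,\lambda)\le w$ have the same support, so $\Gamma(\lambda)\le\gamma(w)$ by (7). This proves (III), and hence (I).

If the listed multipliers are exact, Lemma E gives $P(w)=M(w)$. Thus $\lambda/\tau$ is exact, and so is $\lambda$ by Proposition I. This proves (II).

For convex A, use the last assertion of Lemma E. It also shows that $\gamma$ is subadditive, so that $\Gamma$ is convex. q.e.d.

**8. The converse results.** For convex problems, convexity and inequality (6) are the only restrictions on the defect.

PROPOSITION III. *A function $\Delta$ from the nonnegative orthant of $E_m$ to $[0,+\infty]$ is the defect of a convex problem satisfying (N) if and only if it is convex and satisfies (6) for all pairs with the same support.*

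*The problem can be chosen so that (i) holds, $J$ is empty, $X$ is a subspace, each $C_k$ is a closed half-space of $E_3$, and every tight multiplier is exact.*

Proof. Necessity was proved in section 7. For sufficiency, put $\delta(w)=w_0\Delta(w_1/w_0,\dots,w_m/w_0)$ for each weight $w$. Then $\delta$ is positively homogeneous and subadditive. By (6), it is nondecreasing among weights with the same support, and it is finite at all such weights or at none.

Write $\hat K=\{0\}\cup K$ for $K\subseteq I$. In the products $\langle\omega,w\rangle$ below, $0\cdot\infty=0$.

*Step 1: linear lower bounds for $\delta$.* For each $K$ we find a set $W_K\subseteq[0,+\infty]^{\hat K}$, a continuous image of a closed interval, such that
$$\max_{\omega\in W_K}\langle\omega,w\rangle\le\delta(w)\quad\text{for weights }w\text{ supported in }\hat K,\tag{9}$$
with equality when the support is exactly $\hat K$.

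Suppose first that $\delta$ is finite on the weights with support $\hat K$. Let $W_K$ be the set of $\omega\ge0$ such that $\langle\omega,w\rangle\le\delta(w)$ for all these weights. It is compact and convex. By homogeneity and monotonicity it contains the subgradients of the restriction of $\delta$ to these weights, and this gives the equality in (9).

If $w$ has smaller support, choose a weight $w'$ with support $\hat K$, and let $\varepsilon\downarrow0$ in
$$\langle\omega,w\rangle\le\delta(w+\varepsilon w')\le\delta(w)+\varepsilon\delta(w').$$
This gives the inequality in (9). A curve filling a cube that contains $W_K$, followed by the nearest-point map, sends an interval continuously onto $W_K$.

Suppose instead that $\delta$ is infinite on the weights with support $\hat K$. Then there is a $k\in\hat K$ such that $\delta(w)=\infty$ for every weight $w$ supported in $\hat K$ with $w_k>0$. Otherwise we could add one weight of finite value for each $k$, and contradict subadditivity. Let $W_K$ consist of the single vector with $k$th coordinate $\infty$ and all other coordinates zero.

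*Step 2: the problem.* Choose disjoint nondegenerate closed arcs $\Sigma_K$, $K\subseteq I$, on the unit circle of $E_2$. Map each $\Sigma_K$ continuously onto $W_K$, and denote the coordinates of the image of $y$ by $\omega_k(y)$. Thus $\omega_k$ is a continuous $[0,+\infty]$-valued function on
$$\Sigma^k=\bigcup\{\Sigma_K\mid k\in\hat K\}.$$

Let $d_k(y)$ be the distance from $y$ to the convex hull of $\Sigma^k$, and define
$$\theta_k(y)=\begin{cases}\dfrac{d_k(y)^2}{1-|y|}-\sqrt{1-|y|^2}&\text{if }|y|<1,\\[2mm]0&\text{if }y\in\Sigma^k,\\+\infty&\text{otherwise.}\end{cases}$$
On the closed disc,
$$\theta_k(y)=\sup_{\tau\ge0}\,[2\tau d_k(y)-\tau^2(1-|y|)]-\sqrt{1-|y|^2},$$
so $\theta_k$ is closed and convex. It has no subgradient at any $y\in\Sigma^k$, because $\theta_k((1-\varepsilon)y)\le\varepsilon-\sqrt\varepsilon$ for $0<\varepsilon<1$. Its conjugate $\phi_k$ is finite on $E_2$.

For $k=0,\dots,m$, define $g_k$ on $C_k=\{(s,t)\mid s\ge0,\ t\in E_2\}$ by
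$$g_k(s,t)=\max\Big\{\sup_{|y|<1}\Big[\langle y,t\rangle-\theta_k(y)-\frac{s}{1-|y|}\Big],\ \sup_{y\in\Sigma^k}\big[\langle y,t\rangle-\omega_k(y)\big]\Big\}.$$
This function is finite on $C_k$, closed and convex. Also $g_k(0,\cdot)=\phi_k$, because a conjugate can be computed over the interior of the domain and $\omega_k\ge0$.

Let $X$ be the subspace on which all the blocks have $s=0$ and a common $t$. Then $S=X$, and (N) holds.

*Step 3: the minorants.* Since $Y=X^\perp$, membership in $P(w)$ or $M(w)$ depends only on the restriction of an affine function to $X$. The minorants of the zero function on $C_i$ restrict to nonpositive constants. We claim that the restrictions of the members of $Q_k$ are precisely the functions $\langle y,t\rangle-r$ with
$$|y|<1,\ r\ge\theta_k(y),\qquad\text{or}\qquad y\in\Sigma^k,\ r\ge\omega_k(y).\tag{10}$$

All of these occur, by the definition of $g_k$. Conversely, let $\langle y,t\rangle+\alpha s-r$ be a minorant of $g_k$. Setting $s=0$ gives $r\ge\theta_k(y)$, so only the case $y\in\Sigma^k$ remains.

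Fix $s>0$ and put $t=Ty$ with $T\to\infty$. The first supremum defining $g_k$ is at most $T+1-2\sqrt{sT}$. The second, diminished by $T$, tends to $-\omega_k(y)$, by continuity and nonnegativity of $\omega_k$. Hence $\alpha s-r\le-\omega_k(y)$ for every $s>0$, and so $r\ge\omega_k(y)$.

*Step 4: the defect.* Let $w$ have support $\hat K$, put $\rho=\sum w_k$, and let $a=\langle c,t\rangle-r$ belong to $P(w)$. In this step $k$ ranges over $\hat K$. By (F2), $c=\sum w_ky_k$ and $r\ge\sum w_k\theta_k(y_k)$ for some vectors $y_k$. In particular, $|c|\le\rho$.

Suppose that $|c|<\rho$. Then $\sum w_k\phi_k(t)-\langle c,t\rangle$ is coercive, because each $\theta_k$ is bounded on every disc of radius less than $1$ centered at the origin. Let $t^*$ be a minimizer. We may choose the $y_k$ in $\partial\phi_k(t^*)$. Then $t^*\in\partial\theta_k(y_k)$, which forces $|y_k|<1$. By (10), $a\in M(w)$.

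Suppose that $|c|=\rho$. Then in any such decomposition every $y_k$ equals $y=c/\rho$. The members of $P(w)$ with this slope are therefore described by
$$y\in\bigcap_{k\in\hat K}\Sigma^k=\bigcup_{K'\supseteq K}\Sigma_{K'},\qquad r\ge0 .$$
By (10), such a member lies in $M(w)$ exactly when $r\ge\sum w_k\omega_k(y)$.

Combining the two cases with (9), we obtain
$$\gamma(w)=\max_{K'\supseteq K}\ \max_{\omega\in W_{K'}}\langle\omega,w\rangle=\delta(w).$$
The same description shows that $P(w)=M(w)$ whenever this value is zero. q.e.d.

Taking $\Delta$ constant, or $\Delta(\lambda)=\lambda_i$, shows that no term of the maximum in (6) can be reduced.

By Proposition I, the tight multipliers are determined by the family of their supports, and so are the exact multipliers. These families can be described completely.

PROPOSITION IV. *A family $\mathcal F$ of subsets of $I$ is the family of supports of the tight multipliers of some problem satisfying (N) if and only if*
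$$K_1,K_2,K_3\in\mathcal F\ \text{ and }\ K_1\cup K_2\subseteq K_3\implies K_1\cup K_2\in\mathcal F.\tag{11}$$
*It arises from a convex problem satisfying (N) if and only if the union of any two of its members is a member. Both statements remain true with "exact" in place of "tight".*

Proof. For necessity, apply Lemma E with $w^1=(1,e_{K_1})$, $w^2=(1,e_{K_2})$ and, in the nonconvex case, $w'=2(1,e_{K_3})$.

Suppose that $\mathcal F$ is closed under unions, the empty family included. Let $\Delta(\lambda)$ be $0$ when the support of $\lambda$ is in $\mathcal F$, and $+\infty$ otherwise. Proposition III supplies a convex problem whose tight and exact families both equal $\mathcal F$.

Now let $\mathcal F$ be nonempty and satisfy (11). Let $\mathcal F'$ consist of the unions of one or more of its members, and let $\mathcal F''$ consist of the subsets of its members. Repeated use of (11) gives $\mathcal F=\mathcal F'\cap\mathcal F''$. We have just realized $\mathcal F'$.

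Each $K\notin\mathcal F''$ is nonempty. For such a $K$, take $J$ empty, every $C_k=E_1$, and $X$ the diagonal. For $k\in\hat K$, choose nonnegative continuous periodic functions $g_k$ with sum $1$, each of which takes the value $1$. Put $g_i=0$ for $i\in I\setminus K$.

The minorants of each $g_k$ are the nonpositive constants. The Lagrangian is bounded, and its minimum is $\min\{1,\min_{i\in K}\lambda_i\}$. This number is therefore the defect, and $\lambda$ is exact when it vanishes. So the tight and exact families both consist of the sets that do not contain $K$. Their intersection over all $K\notin\mathcal F''$ is $\mathcal F''$.

Combine these problems with the one for $\mathcal F'$ by concatenating corresponding blocks, adding corresponding functions, and taking the product of the subspaces. The functions $H_o$ and $\psi$ are then sums over the factors, with independent tilts. Hence the defects add, and a multiplier that is exact for every factor is exact for the product. The tight and exact families of the product both equal $\mathcal F$. q.e.d.

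COROLLARY 1. *Let $m\ge2$. Suppose that tightness at a fixed set of multipliers implies stable projectibility for all problems with $m$ constraints that satisfy (N). Then that set has at least $m+2$ members. If only convex problems are considered, it has at least $m+1$ members. The same bounds hold for exactness and stable projectibility with attainment.*

Proof. Consider the family of all subsets of $I$ other than $K$. It is closed under unions if $K$ is empty or a singleton, and it satisfies (11) if $K=I$. By Proposition IV, each of these supports must be tested. q.e.d.

The tilts cannot be left out of the tests, even under (i). The following example adapts the classical duality gap built from $\sqrt{st}$.

Given $0<p<q$, let $\chi(\lambda)=\max\{\lambda^2,(p+q)\lambda-pq\}$ on $E_1$, and let $\chi^*$ be its conjugate. Take $m=1$, $J$ empty, and
$$g_0(s,t,r)=\max\{\chi^*(r),\ r^2/4-\sqrt{st}\}\quad(s,t\ge0),\qquad g_1(\xi)=-\xi,\qquad X=\{s=0,\ \xi=r\}.$$
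Since $\chi^*(r)\le r^2/4$, we have $-H_o(\lambda;0)=\lambda^2$. On the other hand, $\psi(\lambda;0)=\inf_\alpha h_0(\alpha,0,\lambda)$. Taking $s$ small and then $t$ large shows that $h_0(\alpha,0,\lambda)\ge\chi(\lambda)$, and equality holds at $\alpha=0$.

Thus the untilted identity fails exactly for $p<\lambda<q$. This interval can be chosen to avoid any given finite set.

**9. Some consequences.** Under (i) and (ii), the functions listed in the proof of Lemma A are convex, and the relative interiors of their domains have a common point. By [14, Theorem 16.4], $P(1,\lambda)=M(1,\lambda)$. So Peterson's hypotheses imply the criterion of Proposition II(II).

The criterion is strictly weaker. Proposition III with $\Delta=0$ gives closed convex problems that meet it and violate (ii). For an example that violates both (i) and (ii), take $J$ empty, $X$ the diagonal, and submodular functions $g_k$ on $\{0,1\}^d$. Their convex envelopes add under nonnegative combinations [9], so (F2) makes every multiplier exact.

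For closed convex data, the tests reduce to $m+1$ of the closedness conditions of [1,5,6].

COROLLARY 2. *Assume (N) and (i), and let $C_i$ be closed for $i\in I$. Then A is stably projectible with attainment if and only if the sets*
$$Q_0,\quad Q_0+Q_1,\quad\dots,\quad Q_0+Q_m$$
*are closed. It is stably projectible if and only if the functions $\psi(0;\cdot),\psi(e_1;\cdot),\dots,\psi(e_m;\cdot)$ are lower semicontinuous.*

Proof. The functions listed in the proof of Lemma A are now closed, proper and convex, and their sum is proper. By [14, Theorem 16.4], $-H_o(\lambda;\cdot)$ is the closure of $\psi(\lambda;\cdot)$. Equivalently, $P(1,\lambda)=\operatorname{cl}M(1,\lambda)$. Now apply (3) and Proposition II. q.e.d.

Each of these tests involves the values of at most one constraint function. The other constraint functions enter only through their domains.

Finally, consider the untilted problems. Let $\psi_o$ and $\psi$ be the optimal values of B$_o(0)$ and B$(0)$, and let $T_o^*$ and $T^*$ be their optimal solution sets. Let $T_o$ be the set of $\lambda\ge0$ at which $H_o(\lambda;0)$ is finite.

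If $0,e_1,\dots,e_m,e$ are exact, then Proposition II and [12, Proposition II] give the conclusion of Peterson's Corollary 1 without (i) or (ii). That is, $\psi_o$ is finite if and only if $\psi$ is, in which case $\psi_o+\psi=0$ and $T_o^*$ is the projection of $T^*$. For parts of this conclusion, a single test is enough.

COROLLARY 3. *Assume (N), and let $T_o$ be nonempty.*

(I) *If $K$ is the largest support occurring in $T_o$ and $e_K$ is tight, then $\psi=-\psi_o$.*

(II) *If $\lambda^*\in T_o^*$ has support $K$, then $0\le\psi_o+\psi\le\Gamma(\lambda^*)$. If also $e_K$ is exact, then $(y,\lambda^*)\in T^*$ for some $y$.*

Proof. We always have $\psi\ge-\psi_o$. The function $H_o(\cdot\,;0)$ is concave, so $T_o$ is convex and contains a vector $\mu$ whose support contains all the others.

Let $\lambda\in T_o$ and $0<t<1$. Under the hypothesis of (I), the multiplier $(1-t)\lambda+t\mu$ is tight by Proposition I. Hence
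$$\psi\le-(1-t)H_o(\lambda;0)-tH_o(\mu;0).$$
Let $t\downarrow0$ and then optimize over $\lambda$. This proves (I).

For (II), note that $\psi\le\psi(\lambda^*;0)\le-\psi_o+\Gamma(\lambda^*)$. If $e_K$ is exact, then so is $\lambda^*$. Some $y$ satisfying (1) with $c=0$ then has $H(y,\lambda^*)=-\psi_o$, and this pair is optimal. q.e.d.
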